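\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\Q}{\bm{Q}}
\newcommand{\z}{\bm{z}}
\newcommand{\x}{\bm{x}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cO}{\mathcal{O}}

\title{The Preconditioning Effect of Adam Is PSPACE-Hard to Quantify}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The speed of gradient descent (GD) on a convex quadratic is governed by the condition number $\kappa$ of the Hessian. Das, Agarwal, Sanghavi and Dhillon sought an analogous quantity for Adam, and gave sufficient conditions for Adam to beat GD in terms of the dimension and the Jacobi-preconditioned condition number. We show that for standard Adam such conditions cannot be refined into an efficiently checkable characterization, unless $\mathrm{P}=\mathrm{PSPACE}$. For any fixed $\beta_1\le\beta_2<1$, it is PSPACE-hard to distinguish quadratics on which Adam needs at most $\kappa^{1-c}$ iterations from quadratics on which it needs more than $\kappa^{1+c}$. Here $c>0$ is a constant, and GD needs $\widetilde{\Theta}(\kappa)$ iterations in both cases. This holds under uniform random initialization, in dimension $\cO(\log\kappa)$, and for Hessians whose Jacobi-preconditioned condition number is at most $1.01$. Without momentum, the hardness persists when the step-size is tuned to minimize the time after which the loss stays below its target.
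\end{abstract}

\section{Introduction}
Adam \cite{kb} is commonly explained as a method that learns a diagonal preconditioner. Das et al.\ \cite{das} put this explanation to a quantitative test on quadratics
\begin{equation}\label{eq:f}
f(\x)=\tfrac12(\x-\x_*)^\top\Q(\x-\x_*),
\end{equation}
where $\Q\in\mathbb{R}^{d\times d}$ is symmetric positive-definite. Let $\kappa$ be the condition number of $\Q$, let $\bm D$ be its diagonal part, and let $\overline\kappa$ be the condition number of $\bm D^{-1/2}\Q\bm D^{-1/2}$. They bound the iteration complexity of a variant of Adam by an explicit quantity $\kappa_{\rm Adam}$, which is smaller than $\kappa$ when $d\,\overline\kappa\ll\kappa^{1/3}$. They then use the bound to predict whether standard Adam or GD will win in their experiments.

An upper bound gives only a sufficient condition for winning. The natural goal is to sharpen $\kappa_{\rm Adam}$ until it plays the role for Adam that $\kappa$ plays for GD. So we ask:
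\begin{center}
``\textit{Is there any efficiently computable quantity that tells us\\ whether Adam beats gradient descent on a given quadratic?}''
\end{center}
The answer is no unless $\mathrm P=\mathrm{PSPACE}$, even if the quantity may be wrong by a power of $\kappa$. Our \textbf{main results and contributions} are as follows.

\medskip\noindent\textbf{1.} In Theorem~\ref{thm:main}, we turn a quantified Boolean formula into a quadratic on which GD takes $\widetilde\Theta(\kappa)$ iterations. \textit{Adam takes at most $\kappa^{1-c}$ iterations if the formula is false, and more than $\kappa^{1+c}$ if it is true.} The initialization is uniformly random, and momentum is allowed.

\medskip\noindent\textbf{2.} The hard Hessians have $d=\cO(\log\kappa)$ and $\overline\kappa$ arbitrarily close to $1$. So they lie well inside the favorable regime $d\,\overline\kappa\ll\kappa^{1/3}$.

\medskip\noindent\textbf{3.} Without momentum, the case studied in \cite{das}, the hardness survives tuning over \textit{all} step-sizes and all $\beta_2\le1-\kappa^{-0.99}$ (Corollary~\ref{cor}).

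\medskip\noindent\textbf{4.} For small step-sizes, the quantity that does control Adam is the time $\tau$ at which the sign gradient flow reaches $\x_*$ (Theorem~\ref{thm:track}). It has a closed form when $\Q$ is diagonally dominant, and it can always be estimated within a factor $2(d\kappa)^{1/4}$ (Proposition~\ref{prop}). A power of $\kappa$ is therefore the right order for the error in estimating $\tau$; see Table~\ref{tab}.

\medskip\noindent\textbf{High-level overview of proof techniques:} Under the sign flow, each coordinate chases a linear combination of the others at bounded speed. Such a coordinate can delay a signal or record its running maximum, and these two operations suffice to evaluate an exponentially large game tree. A chain of coordinates in which the time scale nearly doubles at each link is then used twice: first to make the random initialization negligible, and then to turn the value of the game into a long delay.

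\begin{table}[!htb]\centering
\begin{tabular}{|c|c|}\hline
\textbf{Hessian} & \textbf{Value of $\tau/\|\x_0-\x_*\|_\infty$}\\\hline
Diagonally dominant & exactly $1$\\\hline
General & between $1$ and $2(d\kappa)^{1/4}$\\\hline
$\overline\kappa\le1.01$ & PSPACE-hard to approximate within $\kappa^{c}$\\\hline
\end{tabular}
\caption{With a small step-size $\alpha$, Adam reaches its loss floor after about $\tau/\alpha$ iterations.}\label{tab}
\end{table}

\section{Related Work}
The closest work is \cite{das}. Other analyses explain Adam's advantage by the condition numbers of Hessian blocks \cite{zhang} or by $\ell_\infty$-smoothness \cite{xml}, and \cite{pod} uses the Jacobi-scaled condition number to diagnose stalling. Adam's oscillations on quadratics are studied in \cite{bock,fong,loh}; in particular, \cite{loh} finds the exact threshold for period-two orbits of RMSProp and observes chaos numerically. Our hardness arises before that stage, on the way to the minimizer. The link between Adam and sign descent is well known \cite{balles,ma}, as is finite-time convergence of the sign flow \cite{cortes}. Theorem~\ref{thm:track} is a quantitative form of this link, and its bound on Adam's average speed follows an argument of Xie and Li \cite{xl}.

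Predicting a trajectory is PSPACE-hard for the simplex method \cite{fs}, and for online gradient descent fed a suitable stream of examples \cite{crw}. Systems with piecewise-constant derivatives can simulate Turing machines \cite{amp}. The idea of embedding a directed computation in a symmetric system through rapidly decreasing weights comes from work on Hopfield networks \cite{so}. We know of no earlier hardness result for the iteration complexity of Adam. Here the objective is a single strongly convex quadratic, and the starting point is random.

\section{Preliminaries}
Let $\bm g_k=\nabla f(\x_k)$. Starting from $\bm m_{-1}=\bm v_{-1}=\bm 0$, Adam updates each coordinate by
\begin{equation}\label{eq:adam}
m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\quad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\quad x_{k+1}=x_k-\frac{\alpha\,m_k}{\sqrt{v_k+\delta^2}}.
\end{equation}
We assume $\alpha,\delta>0$ and $0\le\beta_1\le\beta_2<1$. Up to a rescaling of $\alpha$ and $\delta$, this is the form of standard Adam given in \cite[Section 3]{das}, which likewise omits bias correction. Multiplying $\Q$ and $\delta$ by the same positive number does not change the iterates.

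\subsection{Notation}
We write $\z_k=\x_k-\x_*$ and $\|\z\|_{\Q}^2=\z^\top\Q\z$, so that $f(\x_k)=\frac12\|\z_k\|_{\Q}^2$. The sum of the absolute values of the entries of $\Q$ is $|\Q|$, and $a_+=\max(a,0)$. The set $\Sign(\bm g)$ consists of all $\bm s\in[-1,1]^d$ with $s^{(i)}=\sign g^{(i)}$ whenever $g^{(i)}\ne0$.

\subsection{Important Definitions}
\begin{itemize}
\item We use the \textit{random initialization} of \cite[Theorem 2]{das} with $B=1$: $\x_0$ is uniform on $[-2,2]^d$. In our instances $\x_*=(-1,\dots,-1)$, so $\z_0$ is uniform on $[-1,3]^d$.
\item The \textit{iteration complexity} $K$ of a run is the least integer such that $f(\x_k)\le\varepsilon^2/2$ for all $k\ge K$. If there is none, $K=\infty$.
\item The \textit{memory} of Adam is $M:=\big((1-\beta_1)(1-\beta_2)\big)^{-1}$.
\item The \textit{sign flow} is the Lipschitz path with $\z(0)=\z_0$ and $\dot\z\in-\Sign(\Q\z)$ almost everywhere. It exists, is unique, and reaches $\bm0$ at a finite time $\tau$ (Appendix~\ref{app:flow}).
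\item A \textit{formula} $\varphi$ is a fully quantified Boolean formula in prenex 3-CNF, and $|\varphi|$ is its length. Deciding whether $\varphi$ is true is PSPACE-complete \cite{sm}.
\end{itemize}

\section{Main Results for Quadratic Functions}
\begin{theorem}[\textbf{Adam versus GD}]\label{thm:main}
Fix rational $\delta>0$ and $\nu\in(0,1)$. There are a constant $c>0$ and a polynomial-time algorithm that maps a formula $\varphi$ to rational $\Q$, $\varepsilon$ and $\alpha_0$ with
\[\overline\kappa\le\frac{1+\nu}{1-\nu},\qquad d=\cO(\log\kappa),\qquad\kappa\ge2^{|\varphi|},\]
such that the following hold on an event of probability at least $0.99$ over $\x_0$.
\begin{enumerate}
\item[(a)] GD has $K\ge\kappa/4$ with every constant step-size, and $K=\cO(\kappa\log\kappa)$ with step-size $1/\lambda_{\max}(\Q)$.
\item[(b)] If $\varphi$ is false, Adam with $\alpha=\alpha_0$ and $M\le\kappa^c$ has $K\le\kappa^{1-c}$.
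\item[(c)] If $\varphi$ is true, Adam with $\alpha\le\kappa^c\alpha_0$ and $M\le\kappa^{0.99}$ has $f(\x_k)>\varepsilon^2/2$ for all $k\le\kappa^{1+c}$.
\item[(d)] If $\varphi$ is true, $\beta_1=0$ and $M\le\kappa^{0.99}$, then for each $\alpha>0$ Adam almost surely has $K>\kappa^{1+c}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:main}. Comparing an estimate of $K$ with $\kappa$ decides $\varphi$, and padding $\varphi$ makes any fixed $M$ smaller than $\kappa^c$. This gives the following.

\begin{corollary}[\textbf{No efficiently computable $\kappa_{\rm Adam}$}]\label{cor}
Each of the following is PSPACE-hard to approximate within a factor $\kappa^c$, even when $\overline\kappa\le1.01$:
\begin{enumerate}
\item[(i)] the median of $K$, given $(\Q,\varepsilon,\alpha)$, for any fixed $\beta_1\le\beta_2<1$;
\item[(ii)] the minimum of that median over all $\alpha>0$ and $\beta_2\le1-\kappa^{-0.99}$, given $(\Q,\varepsilon)$, for $\beta_1=0$.
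\end{enumerate}
\end{corollary}
Part (i) includes the default choice $(0.9,0.999)$. It also holds if $K$ is replaced by the first time at which the target is met.

\begin{remark}[\textbf{Scope}]
Theorem~\ref{thm:main} does not contradict \cite[Theorem 3]{das}. That result uses a different initialization and a modified $\delta$, and it stops at a prescribed time, after which the loss may rise again. We do not cover large steps combined with early stopping, a tuned $\delta$, or memory above $\kappa^{0.99}$. The constant $c$ is small and we have not optimized it. Finally, $\kappa$ is exponential in the input length; if it were polynomial, the runs being compared would have polynomial length.
\end{remark}

Theorem~\ref{thm:main} has two ingredients. The first reduces Adam to the sign flow.

\begin{theorem}[\textbf{Adam follows the sign flow}]\label{thm:track}
Let $\Q\succeq\bm I$, $\Lambda=|\Q|$, $\|\z_0\|_\infty\le3$ and $\delta\le\alpha\le1$. Put $\ell=8M\log(10\Lambda/\delta)$ and suppose $\alpha\ell\Lambda\le10^{-4}$.
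\begin{enumerate}
\item[(a)] For every $k_0$ and all $k\ge k_0+4\|\z_{k_0}\|_{\Q}/\alpha$, we have $\|\z_k\|_{\Q}\le4000\,\alpha\ell\Lambda$.
\item[(b)] For $T\ge1$ and $\alpha k\le T$, we have $\|\z_k-\z(\alpha k)\|_{\Q}\le20\,T\sqrt\Lambda\,(\alpha\ell)^{1/6}$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:track}. Some information on $\tau$ is easy to obtain.

\begin{proposition}\label{prop}
We always have $\|\z_0\|_\infty\le\tau\le2(d\kappa)^{1/4}\|\z_0\|_\infty$. If $\sum_{j\ne i}|Q[i,j]|\le\nu\,Q[i,i]$ for all $i$ and some $\nu<1$, then $\tau=\|\z_0\|_\infty$.
\end{proposition}
This is proved in Appendix~\ref{app:flow}. The second ingredient shows that the picture changes completely if diagonal dominance holds for $\bm D^{-1/2}\Q\bm D^{-1/2}$ instead of $\Q$.

\begin{theorem}[\textbf{Hard sign flows}]\label{thm:flow}
Fix $\nu\in(0,1)$. There is a polynomial $\pi$ such that, given $\varphi$ and an integer $n\ge\pi(|\varphi|)$, one can compute in time $\mathrm{poly}(n)$ a rational $\Q\succeq\bm I$ and a number $T_0\ge1$ with
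\[d=\cO(n),\qquad |\Q|,\,T_0\le2^{\cO(n)},\qquad\overline\kappa\le\frac{1+\nu}{1-\nu}.\]
With probability at least $0.999$ over $\z_0$, the following hold. If $\varphi$ is false, then $\tau\le T_0$. If $\varphi$ is true, then $\|\z(t)\|_{\Q}\ge1$ for all $t\le2^{n/2}T_0$.
\end{theorem}

\subsection{Proof Outline of Theorem~\ref{thm:flow}}
The full proof is in Appendix~\ref{app:hard}. Rescaling the rows of a matrix by positive numbers does not change its sign flow. Consequently, a block-triangular system can be made symmetric at the cost of a tiny perturbation, by giving its blocks rapidly decreasing weights. We may therefore design a feed-forward system.

Its basic element is a \textit{follower}: a scalar $y$ with $\dot y\in\Sign(u-y)$, whose \textit{target} $u$ is a linear combination of earlier coordinates.

\begin{fact}[\textbf{Running maximum}]\label{fact}
Let $b$ be Lipschitz with $b(0)=0$ and $\dot b\le1$, and let $\bar b(t)=\max_{[0,t]}b$. The follower of $b(t)-t$ started at $0$ is $\bar b(t)-t$.
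\end{fact}
\begin{proof}
This path never lies below its target and has velocity in $[-1,0]$. Whenever it is strictly above the target, $\bar b$ is locally constant and the velocity is $-1$.
\end{proof}

\noindent\textbf{First Stage (evaluating $\varphi$).} The difference of two followers delays a staircase signal. Adding the delayed copy to the original doubles the number of stairs, so polynomially many followers can list all leaves of the game tree of $\varphi$ along the time axis. Each level of the tree then costs one running maximum.

\medskip\noindent\textbf{Second Stage (creating the gap).} Two more followers produce a signal that is identically zero if $\varphi$ is false and is a short pulse otherwise. This signal drives an \textit{amplifier}. The amplifier of length $n$ and gain $C\ge100$ is the matrix of the quadratic form
\begin{equation}\label{eq:amp}
\sum_{j=1}^nC^{-3j}r_j^2,\qquad r_j=y_j-C^{-2}y_{j+1},\qquad y_{n+1}=r_0=0.
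\end{equation}
Its $j$-th row applied to $\bm y$ gives $C^{-3j}(r_j-Cr_{j-1})$. We say it is \textit{pushed by} a signal $p$ if
\begin{equation}\label{eq:push}
\dot y_j\in-\Sign(r_j-Cr_{j-1}-8Cp)\quad\text{for all }j.
\end{equation}
After a push, each coordinate keeps moving away from $0$ until its predecessor has almost returned. The last one returns only after exponential time.

\begin{remark}[\textbf{Random initialization}]
The random initial values also excite the amplifier. We deal with this by driving the whole system with a second, longer amplifier. Its output is a clean triangular pulse so large that all other initial values are negligible beside it.
\end{remark}

\newpage\appendix
\begin{center}\textbf{\Large Appendix}\end{center}
\section*{Contents}
\begin{itemize}
\item \textbf{Appendix \ref{app:flow}:} Sign Flows and Proof of Proposition~\ref{prop}
\item \textbf{Appendix \ref{app:track}:} Proof of Theorem~\ref{thm:track}
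\item \textbf{Appendix \ref{app:hard}:} Proof of Theorem~\ref{thm:flow}
\item \textbf{Appendix \ref{app:main}:} Proof of Theorem~\ref{thm:main}
\end{itemize}

\section{Sign Flows and Proof of Proposition~\ref{prop}}\label{app:flow}
A \textit{cascade} with $J$ blocks is a block lower-triangular matrix $\bm G$ whose $J$ diagonal blocks are symmetric positive-definite. It has \textit{size} $E\ge2$ if $|\bm G|\le E$ and every diagonal block is $\succeq\bm I/E$. Its flow with \textit{forcing} $\bm p(t)$ is
\begin{equation}\label{eq:flow}
\dot\z\in-\Sign(\bm G\z-\bm p(t)).
\end{equation}
For continuous $\bm p$, the right side is bounded and upper semicontinuous with nonempty compact convex values, so solutions exist for all time \cite[Chapter 2]{ac}. They are unique by Lemma~\ref{lem:stab}(b). Hence, to identify a flow, it suffices to exhibit one path satisfying \eqref{eq:flow}. We also use \textit{scaling}: if $\z(t)$ is a solution and $\rho>0$, then $\rho\z(t/\rho)$ is a solution with forcing $\rho\bm p(t/\rho)$.

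For a single unforced block $\Q$, the norm $r=\|\z\|_{\Q}$ satisfies
\begin{equation}\label{eq:energy}
r\dot r=-\|\Q\z\|_1\le-\sqrt{\lambda_{\min}(\Q)}\;r.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop}]
Normalize so that $\|\z_0\|_\infty=\lambda_{\min}(\Q)=1$. Every coordinate has speed at most $1$, so $\tau\ge1$ and $\|\z(t)\|_\infty\le1+t$. Thus $r^2\le(1+t)\|\Q\z\|_1$, and \eqref{eq:energy} gives $\dot r\le-r/(1+t)$. Hence $r(t)\le\sqrt{d\kappa}/(1+t)$. Since also $\dot r\le-1$ while $r>0$, we get $\tau\le t+\sqrt{d\kappa}/(1+t)$ for every $t$. Take $t=(d\kappa)^{1/4}$.

Under diagonal dominance, each coordinate with $|z^{(i)}|>\nu\|\z\|_\infty$ has the same sign as its gradient. So $\|\z\|_\infty$ decreases at unit rate.
\end{proof}

\begin{lemma}[\textbf{Stability and extinction}]\label{lem:stab}
Let $\z$ and $\bm y$ be flows of a cascade with $J$ blocks and size $E$, with forcings $\bm p$ and $\bm p'$.
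\begin{enumerate}
\item[(a)] If $J=1$ and $\bm G=\Q$, then $\frac{d}{dt}\|\bm y-\z\|_{\Q}^2\le4\|\bm p'-\bm p\|_1$.
\item[(b)] Let $\xi\le1\le T$. Suppose $\|\bm y(0)-\z(0)\|_\infty\le\xi$ and $\|\bm p'-\bm p\|_1\le\xi$ on $[0,T]$. Then $\|\bm y-\z\|_\infty\le9E^2T\xi^{2^{-J}}$ on $[0,T]$. If all blocks are scalars, then also $\|\bm y-\z\|_\infty\le(2E^2)^J\xi$.
\item[(c)] If $\bm p=\bm0$, then $\z(t)=\bm0$ for $t\ge(1+E)^J\|\z(0)\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\bm\Delta=\bm y-\z$. Monotonicity of $\Sign$ gives $\langle\dot{\bm\Delta},\Q\bm\Delta-(\bm p'-\bm p)\rangle\le0$, and $\|\dot{\bm\Delta}\|_\infty\le2$.

(b) Suppose the first $b$ blocks differ by at most $\xi_b\ge\xi$ in every coordinate. The total forcings of the next block then differ by at most $2E\xi_b$. By (a), the difference in that block satisfies
\[\|\bm\Delta\|_\infty^2\le E(E\xi^2+8TE\xi_b)\le9E^2T\xi_b.\]
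So $\xi_b=9E^2T\xi^{2^{-b}}$ works by induction. For a scalar block $q\ge1/E$, monotonicity shows that $|\Delta|$ cannot increase while $q|\Delta|>2E\xi_b$. So $\xi_{b+1}=2E^2\xi_b$ works.

(c) By \eqref{eq:energy}, the first block vanishes within time $E\|\z(0)\|_\infty$. Meanwhile $\|\z\|_\infty$ grows by a factor of at most $1+E$. Repeat with the next block.
\end{proof}

\begin{lemma}[\textbf{Symmetrization}]\label{lem:sym}
Let $\bm G$ be a cascade with $J$ blocks and size $E$, and let $0<\omega\le\nu^2/(16E^4)$. Let $\bm\Omega$ be diagonal and equal to $\omega^b$ on block $b$. Let $\Q_\omega$ be the symmetric matrix that agrees with $\bm\Omega\bm G$ on and below the block diagonal, and let $\bm D$ be its diagonal part. Then:
\begin{enumerate}
\item[(a)] $\Q_\omega\succeq\frac{\omega^J}{2E}\bm I$, and the entries of $\bm D^{-1/2}\Q_\omega\bm D^{-1/2}$ outside the diagonal blocks have absolute sum at most $\nu/2$.
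\item[(b)] A flow $\z$ of $\Q_\omega$ with forcing $\bm\Omega\bm p$ is a flow of $\bm G$ with a forcing $\bm p'$ satisfying $\|\bm p'-\bm p\|_1\le\omega E\|\z\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\bm\Omega^{-1/2}\Q_\omega\bm\Omega^{-1/2}$ has the same diagonal blocks as $\bm G$. Its other entries have absolute sum at most $2\sqrt\omega E\le\nu/(2E)$. This gives (a). For (b), note that $|\bm\Omega^{-1}\Q_\omega-\bm G|\le\omega E$ and that $\bm\Omega^{-1}$ preserves signs.
\end{proof}

\section{Proof of Theorem~\ref{thm:track}}\label{app:track}
\begin{proof}
We use Lemma~\ref{lem:win} below with $\Gamma=5\Lambda$. Since $|g^{(i)}|\le\sqrt\Lambda\|\z\|_{\Q}$, it applies as long as $\|\z_k\|_{\Q}\le5\sqrt\Lambda$. We check this at the end of part (a).

Consider a window of $W\ge\ell$ consecutive iterations with first gradient $\bm g$. Put $a=\alpha W$ and $\Lambda_i=\sum_j|Q[i,j]|\ge1$. By Lemma~\ref{lem:win}(b), each coordinate moves by at most $2a$ in the window. So $g^{(i)}$ changes by at most $2a\Lambda_i$, and $\|\z\|_{\Q}$ by at most $2a\sqrt\Lambda$.

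Given $\vartheta\le1/10$, call $i$ \textit{large} if $\vartheta|g^{(i)}|\ge2a\Lambda_i$, and \textit{small} otherwise. For large $i$ we have $\delta\le\alpha\le\vartheta|g^{(i)}|$. By Lemma~\ref{lem:win}(b,c), the displacement $\bm\Delta$ over the window satisfies
\begin{equation}\label{eq:disp}
|\Delta^{(i)}|\le a\Big(1+\frac\ell W\Big)\ \text{ for all }i,\qquad|\Delta^{(i)}+a\sign g^{(i)}|\le a\Big(8\vartheta+\frac\ell W\Big)\ \text{ for large }i.
\end{equation}

\noindent\textbf{Part (a).} Take $W=\lceil4\ell\rceil$ and $\vartheta=1/32$, so that $a\le5\alpha\ell$. For large $i$, $g^{(i)}\Delta^{(i)}\le-\frac a2|g^{(i)}|$. For small $i$, $g^{(i)}\Delta^{(i)}\le2a|g^{(i)}|\le-\frac a2|g^{(i)}|+160a^2\Lambda_i$. Let $r$ and $r'$ be the values of $\|\z\|_{\Q}$ before and after the window. Since $\|\bm g\|_1\ge r$ and $\|\bm\Delta\|_{\Q}^2\le4a^2\Lambda$,
\[r'^2\le r^2-ar+324a^2\Lambda.\]
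If $r\ge648a\Lambda$, this gives $r'\le r-a/4$. Otherwise $r'\le r+2a\sqrt\Lambda\le650a\Lambda$. Hence
\begin{equation}\label{eq:desc}
r'\le\max(r-a/4,\ 650a\Lambda).
\end{equation}
We have $\|\z_0\|_{\Q}\le3\sqrt\Lambda$ and $650a\Lambda\le1$. So, by induction on $k$ with windows starting at $0$, the norm is at most $3\sqrt\Lambda$ between windows and at most $5\sqrt\Lambda$ inside them. Thus Lemma~\ref{lem:win} applies at all times.

Now start the windows at $k_0$ and iterate \eqref{eq:desc}. For $k$ as in (a), we get $\|\z_k\|_{\Q}\le652a\Lambda\le4000\alpha\ell\Lambda$.

\medskip\noindent\textbf{Part (b).} Take $\vartheta=(\alpha\ell)^{1/3}$ and $W=\lceil\ell/\vartheta\rceil$, so that $a\le2\vartheta^2$. In each window, let $\tilde{\bm g}$ be $\bm g$ with its small coordinates set to zero. Then $\|\tilde{\bm g}-\bm g\|_1\le4\vartheta\Lambda$. By \eqref{eq:disp}, some $\bm s\in\Sign(\tilde{\bm g})$ satisfies $\|\bm\Delta+a\bm s\|_\infty\le9\vartheta a$.

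Let $\bm y(0)=\z_0$, and let $\bm y$ move with velocity $-\bm s$ on the time interval of length $a$ corresponding to that window. For $t\le T$ and any $k$ in the same window as $t$,
\[\|\bm y(t)-\z_k\|_\infty\le9\vartheta T+3a\le10\vartheta T.\]
So $\bm y$ is a flow of $\Q$ with forcing $\Q\bm y-\tilde{\bm g}$, which has $\ell_1$ norm at most $14\vartheta T\Lambda$. Lemma~\ref{lem:stab}(a) gives $\|\bm y(t)-\z(t)\|_{\Q}^2\le56\vartheta T^2\Lambda$. The claim follows from the triangle inequality.
\end{proof}

\begin{lemma}\label{lem:win}
Consider one coordinate of \eqref{eq:adam}, and put $u_k=m_k/\sqrt{v_k+\delta^2}$. Let $\Gamma\ge\delta$ and $\ell=8M\log(2\Gamma/\delta)$. Let $I$ be a window with first gradient $g$, and suppose $|g_k|\le\Gamma$ for all $k\le\max I$.
\begin{enumerate}
\item[(a)] $|u_k|\le\sqrt M$ for all $k$, regardless of the bound $\Gamma$.
\item[(b)] $\sum_{k\in I}|u_k|\le|I|+\ell/8$.
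\item[(c)] If $\vartheta\le1/10$, $\delta\le\vartheta|g|$ and $|g_k-g|\le\vartheta|g|$ on $I$, then $\sum_{k\in I}|u_k-\sign g|\le8\vartheta|I|+\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $g_k=v_k=0$ for $k<0$. Jensen's inequality gives $m_k^2\le(1-\beta_1)\sum_{j\ge0}\beta_1^jg_{k-j}^2$. As $\beta_1\le\beta_2$, the right side is at most $Mv_k$. This proves (a).

Put $w_k=v_k+\delta^2$ and $\pi_j=(1-\beta_1)\beta_1^{j-1}$. Substituting $g_k^2\le(w_k-\beta_2w_{k-1})/(1-\beta_2)$ into the same bound gives
\[u_k^2\le1+\frac{\beta_2-\beta_1}{1-\beta_2}\sum_{j\ge1}\pi_j\Big(1-\frac{w_{k-j}}{w_k}\Big)\le1+\frac{\beta_2-\beta_1}{1-\beta_2}\sum_{j\ge1}\pi_j\log\frac{w_k}{w_{k-j}}.\]
Summed over $k\in I$, the $j$-th logarithm telescopes to at most $j\log(1+\Gamma^2/\delta^2)$. Since $\sum_jj\pi_j=1/(1-\beta_1)$, we obtain $\sum_Iu_k^2\le|I|+\ell/4$. Now (b) follows from $|u|\le(1+u^2)/2$.

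For (c), the first $\lfloor\ell/4\rfloor$ terms contribute at most $\ell$, by (b). For each later term, the gradients before $I$ have total weight at most $\beta_2^{\ell/4}\le(\delta/2\Gamma)^2$ in both $m_k$ and $v_k$. The triangle inequalities in weighted $\ell_1$ and $\ell_2$ give $|m_k-g|\le2\vartheta|g|$ and $\big|\sqrt{v_k}-|g|\big|\le2\vartheta|g|$. Hence $|u_k-\sign g|\le5\vartheta/(1-3\vartheta)\le8\vartheta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:flow}}\label{app:hard}
In this appendix, subscripts index coordinates or blocks, and constants may depend on $\nu$. The proof uses Lemmas~\ref{lem:amp} and~\ref{lem:eval}, which are given after it.

\begin{proof}
Fix an integer $C\ge100$ with $2C^{-1/2}\le\nu/2$. Take $N$, $\Q_4$, $\bm w$ and $Y$ from Lemma~\ref{lem:eval}. Let $L\ge1$ bound the $\ell_1$ norm of the coefficients of $Y$. Put $A=2^N$ and $t^*=2A-1$, and define the triangular pulse $H_a(t)=(a-|t-a|)_+$.

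\medskip\noindent\textbf{Step 1: a cascade with seven blocks.} The parameters $n_0$, $n_1$ and $C_1\ge C$ are chosen in Step 3.
\begin{enumerate}
\item The $n_0\times n_0$ identity, unforced. Let $p$ be the sum of its coordinates.
\item An amplifier of length $n_1$ and gain $C_1$, pushed by $p$. Let $\chi$ be its last coordinate.
\item Three followers $\chi_a$ with targets $\frac a{2A-a}\chi$, for $a\in\{A,A+1,t^*\}$. Put
\[\sigma=\tfrac12(\chi_{A+1}-\chi_A),\qquad s=\tfrac12(\chi_{t^*}-\chi_A).\]
\item The matrix $\Q_4$ with forcing $\bm w\sigma$. Its output is $Y$.
\item A follower $y_5$ with target $b-\chi_{t^*}$, where
\[b=\frac Y{4L}+\frac34s-\frac1A\Big(\frac34(t^*-A)+\frac1{8L}\Big)(\chi_{t^*}-s).\]
\item A follower $y_6$ with target $u=s+\frac14(y_5+\chi_{t^*})$. Put $e=u-y_6$.
\item An amplifier of length $n$ and gain $C$, pushed by $e$.
\end{enumerate}

\noindent\textbf{Step 2: an ideal input.} Suppose for now that blocks 3--7 start at zero and that $\chi=H_A$.

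The follower $\chi_a$ rises at unit speed until time $a$, when it equals its target. It then falls at unit speed, staying on or above the target. So $\chi_a=H_a$. It follows that $\sigma(t)=\min((t-A)_+,1)$ for $t\le2A$. Likewise $s(t)=(t-A)_+$ for $t\le t^*$, and $\dot s\in\{0,-\frac12\}$ afterwards.

The signal $Y$ vanishes on $[0,A]$ and is $L$-Lipschitz. By Lemma~\ref{lem:eval}, $Y(t^*)$ is within $1/4$ of the truth value of $\varphi$. On $[0,t^*]$ we have $\chi_{t^*}-s=\min(t,A)$. Hence $b$ decreases from $0$ on $[0,A]$, has slope in $[\frac12,1]$ on $[A,t^*]$, and satisfies
\[b(t^*)=\frac{Y(t^*)-1/2}{4L}.\]
By Fact~\ref{fact}, $y_5+\chi_{t^*}=b_+$ on $[0,t^*]$. After $t^*$ we use only that $y_5$ and $\chi_{t^*}$ have speed at most $1$. Thus
\begin{equation}\label{eq:u}
u=s+\tfrac14b_+\ \text{ on }[0,t^*],\qquad\dot u\in[-1,\tfrac12]\ \text{ on }[t^*,\infty).
\end{equation}

\textit{If $\varphi$ is false}, then $b_+=0$ on $[0,t^*]$. By \eqref{eq:u}, $u$ is $1$-Lipschitz for all time. So $y_6=u$ and $e\equiv0$, and block 7 never moves. Block 3 vanishes from time $4A$ on. By Lemma~\ref{lem:stab}(c), blocks 4--6 then vanish by time $2^{\mathrm{poly}(|\varphi|)}$.

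\textit{If $\varphi$ is true}, then $b$ crosses zero at a time $t_1=t^*-h$ with $1/(16L)\le h\le A$. On $[0,t^*]$ we have $y_6=s$, because $s$ equals $u$ before $t_1$ and rises at full speed below $u$ afterwards. So
\[\tfrac18(t-t_1)_+\le e(t)\le\tfrac14(t-t_1)_+\quad\text{on }[0,t^*].\]
After $t^*$, \eqref{eq:u} shows that $e$ falls at rate at least $1/2$ until it reaches zero, and then stays there. Thus $e=0$ from time $t^*+h/2\le3A$ on.

On $[0,t^*]$, every coordinate of block 7 equals $(t-t_1)_+$. Indeed, this path satisfies \eqref{eq:push}, since along it $r_j-Cr_{j-1}-8Ce\le(1-C)(t-t_1)$ for $t\ge t_1$. At time $t^*+h/2$, all these coordinates therefore lie in $[h/2,3h/2]$, and the push is over. By Lemma~\ref{lem:amp} and scaling, the last one then rises at unit speed to a height of at least $\frac h2\,1.9^{n-1}$.

By scaling, these conclusions extend to the input $\chi=H_R$ for any $R>0$. There is a computable $P$ with $4\le P\le2^{\mathrm{poly}(|\varphi|)}$ such that:
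\begin{itemize}
\item[(F)] if $\varphi$ is false, blocks 3--7 vanish for $t\ge PR$;
\item[(T)] if $\varphi$ is true, the last coordinate is at least $R$ for $4R\le t\le1.9^nR/P$.
\end{itemize}
We choose the polynomial $\pi$ so that $P\le1.05^n$, blocks 3--6 and their couplings have size at most $2^n$ and dimension at most $n$, and $n$ exceeds any constant needed below.

\medskip\noindent\textbf{Step 3: the actual input.} Now start the whole cascade at a uniform point of $[-1,3]^d$. A coordinate of block 1 with initial value $\zeta$ equals $\sign(\zeta)(|\zeta|-t)_+$. This is at least $(\zeta-1)_+-(-\zeta)_+$ for $t\in[0,1]$, and at least $(\zeta-\frac52)_+$ for $t\in[1,\frac52]$. These two bounds have means $3/8$ and $1/32$. By the law of large numbers, for a suitable constant $n_0$ the event
\begin{equation}\label{eq:event}
p(t)\ge1\quad\text{for all }t\in[0,\tfrac52]
\end{equation}
has probability at least $0.999$. This is the only use of randomness.

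Assume \eqref{eq:event}. Until time $5/2$ we have $|r_j|\le7$ in block 2, so by \eqref{eq:push} all its coordinates rise at unit speed. At time $3$ they lie in $[1,6]$, and $p=0$ from then on. By Lemma~\ref{lem:amp}, block 2 vanishes from time $2R+2$ on, and
\[\sup_t|\chi(t)-H_R(t)|\le6,\qquad\text{for some }R\text{ with}\quad R_-:=(2-9/C_1)^{n_1-1}\le R\le R_+:=6\cdot2^{n_1-1}.\]

Blocks 3--7, including the weights of their input $\chi$, have size $E=2^{\cO(n)}$. This bound does not depend on $n_1$ or $C_1$. After scaling by $1/R$, their actual and ideal flows differ by at most $6E/R$ in initial value and in forcing. Apply Lemma~\ref{lem:stab}(b) with $J=5$ and $T=2^n$. It gives an integer constant $k_1$ such that, whenever $R\ge2^{k_1n}$, the two unscaled flows stay within
\begin{equation}\label{eq:close}
\tfrac14(1+E)^{-5}R\quad\text{on }[0,2^nR].
\end{equation}
Set $n_1=2k_1n+1$, so that $R_-\ge2^{k_1n}$. Then choose the constant $C_1$ large enough that $R_+/R_-\le1.05^n$. Put
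\[T_0=3PR_+,\qquad T_1=2^{n/2}T_0.\]
Since $\sqrt2\cdot1.05^3<1.9$, we have $4R\le T_1\le1.9^nR/P$.

If $\varphi$ is false, then (F), \eqref{eq:close} and Lemma~\ref{lem:stab}(c) show that the whole cascade vanishes by time $(P+1)R$. If $\varphi$ is true, then (T) and \eqref{eq:close} show that its last coordinate is at least $3R/4$ at time $T_1$.

\medskip\noindent\textbf{Step 4: making the matrix symmetric.} The full cascade has seven blocks and size $E_1=2^{\cO(n)}$. Put $F=(1+E_1)^7$. By Lemmas~\ref{lem:sym}(b) and~\ref{lem:stab}(b), we can choose $\omega=2^{-\cO(n)}$ with the following property. From any common starting point in $[-3,3]^d$, the flows of $\Q_\omega$ and of the cascade stay within $1/(2F)$ of each other on $[0,T_1+F]$.

Together with Lemma~\ref{lem:stab}(c), this shows that the flow of $\Q_\omega$ takes any point of $\ell_\infty$ norm at most $1$ to norm at most $1/2$ in time $F$. By scaling and iteration, it takes any point of norm $\rho$ to zero within time $2F\rho$.

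If $\varphi$ is false, the flow of $\Q_\omega$ has norm at most $1/(2F)$ at time $(P+1)R$. So it vanishes by time $(P+1)R+1\le T_0$. If $\varphi$ is true, its last coordinate is at least $1$ at time $T_1$.

Let $\Q=2E_1\omega^{-7}\Q_\omega$. It has the same flow, with $\Q\succeq\bm I$ and $|\Q|\le2^{\cO(n)}$. Since $\|\z(t)\|_{\Q}$ is nonincreasing, in the true case it is at least $1$ on all of $[0,T_1]$.

It remains to bound $\overline\kappa$. Within an amplifier, each row of $\bm D^{-1/2}\Q\bm D^{-1/2}$ has at most two nonzero off-diagonal entries, each at most $C^{-1/2}$ in absolute value. By this, Lemma~\ref{lem:eval} and Lemma~\ref{lem:sym}(a), every absolute off-diagonal row sum is at most $\nu$. Gershgorin's theorem gives $\overline\kappa\le(1+\nu)/(1-\nu)$.
\end{proof}

\begin{lemma}[\textbf{Amplifier}]\label{lem:amp}
Start the amplifier \eqref{eq:amp}, with no push, at any point of $[1,6]^n$. Its last coordinate rises at unit speed to a height $R\in[(2-9/C)^{n-1},\,6\cdot2^{n-1}]$ and then falls at unit speed to $0$. At that moment all coordinates are $0$.
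\end{lemma}
\begin{proof}
Put $\theta=C^{-2}$ and $\hat g_j=r_j-Cr_{j-1}$. We build the solution in phases $j=1,\dots,n$. Phase $j$ starts at a time $s_j$ at which
\begin{equation}\label{eq:inv}
y_l=y_l(0)+s_j\ \ (l\ge j),\qquad0\le r_{j-1}\le r_j/C,\qquad r_l=0\ \ (l<j-1).
\end{equation}
This holds for $j=1$ with $s_1=0$. During phase $j$:
\begin{itemize}
\item coordinates $l>j$ have velocity $+1$, and coordinate $j$ has velocity $-1$;
\item coordinate $j-1$ has velocity $-1$ until $r_{j-1}=0$;
\item each coordinate $l<j$ with $r_l=0$ keeps $r_l=0$, which needs speed at most $\theta$.
\end{itemize}
The phase ends when $\hat g_{j+1}=0$ if $j<n$, and when $r_n=0$ if $j=n$.

As long as coordinate $l$ and all later ones have only been rising,
\begin{equation}\label{eq:rise}
(1-6\theta)(1+t)\le r_l\le6+t.
\end{equation}
Hence $\hat g_l<0$ throughout the phase for $l\ge j+2$. Also $\hat g_{j+1}$ starts negative and increases linearly.

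Let $R_j=r_j(s_j)$. The residual $r_j$ falls at rate $1+\theta$, or at rate $1$ if $j=n$. The residual $r_{j-1}$ falls at rate $1-\theta$ and vanishes within time $2R_j/C$. For $j<n$, the length $\Delta$ of the phase satisfies
\[(1+\theta)\Delta=R_j-r_{j+1}(s_{j+1})/C.\]
Thus $\Delta\le R_j\le6+s_j$, and \eqref{eq:rise} gives $r_{j+1}(s_{j+1})\le6+s_j+R_j\le8R_j$. Therefore
\[\Delta\ge\frac{1-8/C}{1+\theta}R_j\ge(1-9/C)(1+s_j).\]
In particular $\Delta>2R_j/C$, so \eqref{eq:inv} holds for $j+1$. The last phase has length $R_n>2R_n/C$, so it ends with all residuals, and hence all coordinates, equal to zero.

We check the remaining signs. The quantity $\hat g_j$ starts nonnegative, increases while $r_{j-1}>0$, and afterwards equals $r_j\ge0$. Next, $\hat g_{j-1}=r_{j-1}\ge0$, and $\hat g_l=0$ for $l<j-1$. So the path is the sign flow.

Finally, $1+s_{j+1}\ge(2-9/C)(1+s_j)$ and $6+s_{j+1}\le2(6+s_j)$. These give the bounds on $R=y_n(0)+s_n$.
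\end{proof}

\begin{lemma}[\textbf{Evaluating a formula}]\label{lem:eval}
From $\varphi$ one can compute in polynomial time an integer $N\le\mathrm{poly}(|\varphi|)$, a positive-definite $\Q_4$ of size $2^{\mathrm{poly}(|\varphi|)}$, a vector $\bm w$, and a linear form $Y$ in $(\sigma,\z)$, with the following properties.
\begin{enumerate}
\item[(a)] The Jacobi-scaled version of $\Q_4$ has absolute off-diagonal row sums at most $\nu/2$.
\item[(b)] Let $\sigma(t)=\min(t,1)$, and let $\z$ be the flow of $\Q_4$ from $\bm0$ with forcing $\bm w\sigma$. At time $2^N-1$, $Y$ is within $1/4$ of the truth value ($0$ or $1$) of $\varphi$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first build an exact evaluator from followers started at $0$. A \textit{signal} is a linear combination of $\sigma$ and the followers built so far, viewed as a function on $[0,2^N]$.

\medskip\noindent\textbf{Staircases.} For $\mathcal T\subseteq\{0,\dots,2^N-1\}$, let $S_{\mathcal T}(t)=\sum_{j\in\mathcal T}\min((t-j)_+,1)$. Call $\mathcal T$ a \textit{subcube} if it is defined by prescribing some binary digits. We claim that for every subcube, $2N$ followers suffice to make $S_{\mathcal T}$ a signal.

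Suppose $S_{\mathcal T}$ is a signal and $\mathcal T\subseteq2D\mathbb Z$ with $D\ge1$. For $1\le\lambda\le2D$, the follower of $\lambda S_{\mathcal T}$ is
\[U_\lambda(t)=\sum_{j\in\mathcal T}\min((t-j)_+,\lambda),\]
because it finishes climbing each stair before the next one begins. Hence $S_{\mathcal T+D}=U_{D+1}-U_D$ is a signal. Now start from $S_{\{0\}}=\sigma$ and take $D=2^{N-1},\dots,2,1$ in turn. Replace $\mathcal T$ by $\mathcal T$, by $\mathcal T+D$, or by their union, according to whether the corresponding digit is $0$, $1$ or free. This proves the claim. With all digits free, it shows that $t$ itself is a signal.

\medskip\noindent\textbf{Leaves.} By repeating clauses and literals, assume that the number of clauses is a power of two and that each has four literals. Then $\varphi$ is the value of a complete binary tree in which each level is a $\max$ level or a $\min$ level. From the root down, the levels choose the variables, then a clause ($\min$), then a literal of that clause ($\max$). A leaf has value $1$ if the chosen literal is true, and $0$ otherwise.

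Let the depth be $N-1$, and number the leaves from left to right starting at $0$. For each clause and literal position, the true leaves form a subcube $\mathcal C$, and these subcubes are disjoint. Let $Y$ be the sum of $S_{2\mathcal C}-S_{2\mathcal C+1}$ over them. Then $Y$ is $1$-Lipschitz, $Y(0)=0$, and $Y(2k-1)$ is the value of leaf $k-1$.

\medskip\noindent\textbf{One level of the tree.} Let $h$ be a power of two with $2\le h\le2^{N-1}$. Let $Y$ be an $L$-Lipschitz signal with $L\ge1$ and $Y(0)=0$. Suppose the values $a_k=Y(kh-1)$, $k\ge1$, all lie in $\{0,1\}$ or all lie in $\{-1,0\}$. We construct a $4hL$-Lipschitz signal $Y'$ with $Y'(0)=0$ and
\begin{equation}\label{eq:level}
Y'(2kh-1)=\max(a_{2k-1},a_{2k}).
\end{equation}
The sets $\mathcal A=\{j\equiv h-2\bmod h\}$ and $\mathcal B=\{j\equiv h-2\bmod2h\}$ are subcubes, so
\[\psi(t)=-Lt+hL\,S_{\mathcal A}(t)+S_{\mathcal B}(t)\]
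is a signal. Its slope is at least $L$ on each interval $[kh-2,kh-1]$ and equals $-L$ elsewhere. So $Y+\psi$ is nondecreasing on those intervals and nonincreasing elsewhere. Moreover, $\psi(kh-1)=L+\lceil k/2\rceil$. Therefore
\[\max_{[0,\,2kh-1]}(Y+\psi)=\max\Big(0,\ \max_{i\le2k}\big(a_i+L+\lceil i/2\rceil\big)\Big)=L+k+\max(a_{2k-1},a_{2k}),\]
where the last step uses that any two $a_i$ differ by at most $1$. By Fact~\ref{fact} with $b=(Y+\psi)/(4hL)$, one more follower makes the running maximum of $Y+\psi$ a signal. Subtracting $\psi$ gives the required $Y'$.

For a $\min$ level, apply \eqref{eq:level} to $-Y$ and negate the result. After the levels $h=2,4,\dots,2^{N-1}$, we have a signal whose value at time $2^N-1$ is the truth value of $\varphi$.

\medskip\noindent\textbf{Symmetrization.} We have used $J=\mathrm{poly}(|\varphi|)$ followers. The Lipschitz constants are powers of two bounded by $2^{\cO(N^2)}$, so all coefficients are dyadic rationals with polynomially many bits. The followers thus form a cascade with scalar blocks and size $E=2^{\mathrm{poly}(|\varphi|)}$, forced by a vector multiple of $\sigma$.

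Let $\Q_4$ be the matrix $\Q_\omega$ of Lemma~\ref{lem:sym}, and let $\bm w$ be $\bm\Omega$ times that vector. Lemma~\ref{lem:sym}(a) gives (a). By Lemma~\ref{lem:sym}(b) and the scalar case of Lemma~\ref{lem:stab}(b), each coordinate changes by at most $(2E^2)^J\omega E\,2^N$ on $[0,2^N]$. A suitable $\omega=2^{-\mathrm{poly}(|\varphi|)}$ gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $n$ be a sufficiently large multiple of $10$, polynomial in $|\varphi|$, and put $\gamma=2^{n/10}\ge2^{|\varphi|}$. Let $\Q_1$ and $T_0$ be given by Theorem~\ref{thm:flow}, and put $\Lambda=|\Q_1|$. Then $\Lambda,T_0\le\gamma^{\cO(1)}$, and the gap in that theorem is $\gamma^5$. For a large integer constant $a$, define
\[\alpha_0=\gamma^{-a},\qquad\kappa=\frac{\gamma^2T_0}{\alpha_0},\qquad\mu=\frac{\Lambda^2}\kappa,\qquad\Q=\operatorname{diag}(\Lambda^2,\Q_1,\mu),\qquad\varepsilon=\gamma\Lambda\alpha_0.\]
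For large $a$ we have $\mu\le1$ and $\varepsilon^2/\mu=\gamma^4T_0\alpha_0\le10^{-7}$. So $\Q$ has condition number $\kappa$, and the bounds on $\overline\kappa$ and $d$ hold. Since $\kappa=\gamma^{\cO(1)}$, we can fix $c>0$ with $\kappa^c\le\sqrt\gamma$.

Multiplying $\Q$ and $\varepsilon^2$ by a power of $4$ is equivalent to dividing $\delta$ by that power. So we may assume $\mu\alpha_0^2/4\le\delta\le\mu\alpha_0^2$.

We work on the event of Theorem~\ref{thm:flow}, intersected with the event that the first and last coordinates of $\z_0$ are at least $10^{-3}$ in absolute value. It has probability at least $0.99$.

\medskip\noindent\textbf{Part (a).} Since $\varepsilon/\sqrt\mu<\frac12\cdot10^{-3}$, GD must at least halve both the first and the last coordinate. The first forces a step-size below $2/\Lambda^2$. The last then retains at least a fraction $1-2k/\kappa$ of its value after $k$ steps, so $K\ge\kappa/4$. The upper bound is the standard one, because $\log(f(\x_0)/\varepsilon^2)=\cO(\log\kappa)$.

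\medskip\noindent\textbf{Tracking.} Adam runs independently on the three blocks. On a scalar block with curvature $q$, it coincides with Adam for curvature $1$ and offset $\delta/q$. Let $\alpha_0^2\le\alpha\le\gamma^2\alpha_0$ and $M\le\kappa^{0.99}$. For each block, the offset is at most $\alpha$, and the quantity $\ell$ of Theorem~\ref{thm:track} is $\cO(Mn)$. Hence
\[\alpha\ell\le\gamma^{\cO(1)}\alpha_0^{0.01}\]
for large $n$, with an exponent $\cO(1)$ that does not depend on $a$. For large $a$, Theorem~\ref{thm:track} therefore applies to all three blocks. On the middle block it gives
\begin{equation}\label{eq:half}
\|\z_k-\z(\alpha k)\|_{\Q_1}\le\tfrac12\quad\text{whenever }\alpha k\le\gamma^5T_0.
\end{equation}

\noindent\textbf{Part (b).} Let $\varphi$ be false, $\alpha=\alpha_0$ and $M\le\sqrt\gamma$. By \eqref{eq:half}, the middle block has norm at most $1/2$ at iteration $\lceil T_0/\alpha_0\rceil$. Apply Theorem~\ref{thm:track}(a) to it from that iteration, and to the scalar blocks from iteration $0$. For all $k\ge\lceil T_0/\alpha_0\rceil+12/\alpha_0$, we obtain
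\[\|\z_k\|_{\Q}=\cO(\alpha_0\Lambda\sqrt\gamma\,n)\le\varepsilon.\]
So $K\le14T_0/\alpha_0\le\kappa/\gamma\le\kappa^{1-c}$.

\medskip\noindent\textbf{Part (c).} Let $\varphi$ be true. We prove the stronger claim for all $\alpha\le\gamma^2\alpha_0$ and $k\le\gamma\kappa$. In this range $\alpha k\le\gamma^5T_0$.

If $\alpha\ge\alpha_0^2$, then Theorem~\ref{thm:flow} and \eqref{eq:half} give $\|\z_k\|_{\Q}\ge1/2>\varepsilon$. If $\alpha<\alpha_0^2$, then by Lemma~\ref{lem:win}(a) the middle block has moved by at most $\sqrt\Lambda\,\gamma\kappa^{3/2}\alpha_0^2$ in the $\Q_1$-norm. This is at most $1/2$ for large $a$. The block started with norm at least $1$, so again $\|\z_k\|_{\Q}>\varepsilon$.

\medskip\noindent\textbf{Part (d).} It remains to treat $\beta_1=0$ and $\alpha>\gamma^2\alpha_0$. We show that $K=\infty$ almost surely. The first coordinate obeys
\[z_{k+1}=\Big(1-\frac\alpha{\sqrt{\tilde v_k+\tilde\delta^2}}\Big)z_k,\qquad\tilde v_k=(1-\beta_2)\sum_{l\le k}\beta_2^{k-l}z_l^2,\qquad0<\tilde\delta=\frac\delta{\Lambda^2}\le\alpha_0.\]
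Suppose $K<\infty$. Then $|z_k|\le\varepsilon/\Lambda=\gamma\alpha_0$ for all $k\ge K$. So the square root is eventually at most $2\gamma\alpha_0<\alpha/3$, and from then on $|z_{k+1}|\ge2|z_k|$. This is possible only if $z_k=0$ for some $k$.

Each $z_k$ is a real-analytic function of $z_0\in\mathbb R$. It is not identically zero, because $|z_k-z_0|\le k\alpha\sqrt M$. So only countably many initial values lead to $z_k=0$ for some $k$, and they have probability zero.
\end{proof}

\end{document}
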